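# Two intersecting cuts rule out exact copositive and semidefinite relaxations of trust-region problems in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which feasible sets a single copositive relaxation, of any size and with any auxiliary variables, can be tight for all quadratic objectives. By Burer's theorem, polytopes have such an exact relaxation. We show that for $n\ge4$, a ball in $\mathbb R^n$ cut by two distinct hyperplanes which meet in its interior has none. In particular, this extended trust-region problem has no exact semidefinite relaxation. We then classify the full-dimensional compact intersections of finitely many ellipsoids and halfspaces in $\mathbb R^n$, $n\ge4$, assuming that no two of the ellipsoids are tangent at a feasible point. An exact copositive relaxation exists if and only if the set is a polytope or a finite union of ellipsoids with pairwise disjoint caps removed. In the second case a semidefinite relaxation is already exact. Within this class, polytopes are therefore the only sets where copositivity can achieve exactness that semidefiniteness cannot.

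**Key words:** Copositive optimization, Semi-Lagrangian dual, extended trust-region problem, spectrahedral shadow, sums of squares

## 1 Introduction and basic concepts

### 1.1 Motivation, new results and organization of the paper

Bomze [5] identified the Semi-Lagrangian dual of a quadratically and linearly constrained quadratic problem with a copositive relaxation, which dominates the Lagrangian bound. Both bounds depend on how the feasible set is written down. For polytopes, adding the squares of the linear equations closes the gap of the primal copositive relaxation for every objective [7]. So it is natural to ask which other feasible sets admit a formulation with this property. Exact reformulations over generalized completely positive cones exist in great generality [11], but our question concerns the standard cone.

The simplest test case is a ball with linear cuts. Here exact semidefinite relaxations are known for one cut [19], for two parallel cuts [9, 20], and for any number of cuts that do not intersect within the ball [12]. They are also known for the intersection of two balls [8, 14]. For two intersecting cuts, Burer and Anstreicher [9] showed that the standard relaxation has a gap, although the problem is solvable in polynomial time [2]. To our knowledge, it has remained open whether some other semidefinite relaxation is exact. Stronger constraints for related problems are developed in [1, 8, 10], and conditions for tightness of copositive bounds in [6].

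We prove that already

$$\{x\in\mathbb R^4:\ \|x\|\le1,\ x_1\ge0,\ x_2\ge0\}\tag{1}$$

has no exact semidefinite relaxation, and not even an exact copositive one. This follows from a local obstruction (Theorem 3.1), which also applies to non-convex constraints.

The obstruction leads to our main result, Theorem 4.1. It concerns full-dimensional compact intersections of ellipsoids and halfspaces in dimension $n\ge4$, with no two ellipsoids tangent at a feasible point. For these sets, the theorems of Burer [7] and of Burer and Yang [12], together with taking unions, account for all exact copositive relaxations. Throughout, a relaxation may depend on the feasible set in any way, but not on the objective.

The closest earlier work concerns semidefinite representability. Scheiderer [18] showed that a semidefinite lift forces sum-of-squares representations in a fixed finite-dimensional function space, and refuted these by magnification at a generic point; see also Fawzi [13]. Bodirsky, Kummer and Thom [4] used fractional exponents to show that the copositive cone of order five has no semidefinite lift. Nishijima [15] extended this to symmetric cones of rank at least five. We borrow both magnification and fractional exponents. That degree bounds can blow up when a curve degenerates is also an observation of Scheiderer [17]. We add a perturbation argument which carries the method over to the completely positive cone, and we find a degenerating family of curves inside one fixed set such as (1).

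Section 2 collects the positive results and the perturbation argument. Section 3 establishes the local obstruction, and Section 4 the classification. Section 5 draws consequences for particular problems and for approximation hierarchies.

### 1.2 Notation and terminology

We write $[1:m]=\{1,\dots,m\}$, $\langle S,X\rangle=\operatorname{trace}(SX)$, and $X\succeq O$ if $X$ is positive semidefinite (psd). The completely positive cone of order $N$ is

$$\mathcal C=\operatorname{conv}\{aa^\top:a\in\mathbb R^N_+\},$$

and $\mathbb L^{n+1}=\{(x_0,x):\|x\|\le x_0\}$ is the second-order cone. For $x\in\mathbb R^n$ put

$$\Phi(x)=\begin{bmatrix}1&x^\top\\x&xx^\top\end{bmatrix}.$$

The Shor matrix $M(q)$ of a quadratic function $q$ is the symmetric matrix with $q(x)=\langle M(q),\Phi(x)\rangle$. The *lifted hull* of a compact set $F\subset\mathbb R^n$ is the compact convex set $\mathcal G(F)=\operatorname{conv}\Phi(F)$.

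We use the following standard facts on semialgebraic sets, see [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set satisfies a nontrivial polynomial equation, and outside the zero set of some nonzero polynomial it is continuous with locally constant sign. A closed semialgebraic subset of codimension at least two does not disconnect a connected manifold.

## 2 Exact relaxations of quadratic problems

### 2.1 Different formulations and their relaxations

A *copositive relaxation* of a compact set $F\subset\mathbb R^n$ is a set

$$\mathcal R=\pi(\mathcal A\cap\mathcal C)\supseteq\Phi(F),$$

where $\mathcal C$ has arbitrary order, $\mathcal A$ is an affine subspace, and $\pi$ is linear. It is *exact* if

$$\inf_{X\in\mathcal R}\langle M(q_0),X\rangle=\min_{x\in F}q_0(x)\quad\text{for all quadratic }q_0 .$$

By separation, this means $\mathcal R=\mathcal G(F)$. *Semidefinite relaxations* are defined in the same way with the psd cone in place of $\mathcal C$. They are special copositive relaxations, since the psd cone is the image of a completely positive cone under $Y\mapsto[I,-I]\,Y\,[I,-I]^\top$. Additional linear inequalities, psd blocks and completely positive blocks fit into diagonal blocks of one larger matrix.

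The definition covers every formulation in the sense of [5]. Suppose that $F$ is written as an affine image of a subset of $\mathbb R^N_+$ defined by finitely many quadratic and linear constraints, with any auxiliary variables and redundant constraints. By [5, Theorem 4.1], the Semi-Lagrangian bound is at most the value of the associated completely positive problem, which in turn is at most $\min_Fq_0$. So if the Semi-Lagrangian bound is tight for all $q_0$, then $F$ has an exact copositive relaxation.

Existence of exact relaxations is invariant under affine changes of coordinates. It also passes to certain subsets: if $p$ is quadratic and nonnegative on $F$, then

$$\mathcal G(F\cap\{p=0\})=\{X\in\mathcal G(F):\langle M(p),X\rangle=0\}.\tag{2}$$

### 2.2 Recap: known cases of exactness

Burer [7] proved that for a nonempty bounded set $P=\{x\in\mathbb R^n_+:r_k^\top x=a_k,\ k\in[1:p]\}$, the hull $\mathcal G(P)$ consists of those $X\in\mathcal C$ with $X_{00}=1$ which satisfy the linearizations of $r_k^\top x=a_k$ and $(r_k^\top x)^2=a_k^2$. Hence every polytope has an exact copositive relaxation.

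By a *truncated ellipsoid* we mean a nonempty set

$$B=\{x\in E:\ell_j(x)\ge0,\ j\in[1:p]\},\qquad p\ge0,$$

where $E$ is a solid ellipsoid, the $\ell_j$ are affine, and the caps $\{x\in E:\ell_j(x)<0\}$ are pairwise disjoint.

**Proposition 2.1** *Every finite union of truncated ellipsoids has an exact semidefinite relaxation.*

**Proof.** Let $E$ be the unit ball and $\ell_j(x)=a_j^\top[1,x^\top]^\top$. Consider the constraints

$$X\succeq O,\quad\operatorname{trace}X\le2X_{00},\quad Xa_j\in\mathbb L^{n+1},\quad a_j^\top Xa_k\ge0\quad\text{for all }j,k.\tag{3}$$

Burer and Yang [12] proved that (3) with $X_{00}=1$ is exact if no two of the $\ell_j$ vanish at a common feasible point. This applies to the set $B_\varepsilon$ defined by the functions $\ell_j+\varepsilon$, $\varepsilon>0$. The constraints (3) for $B$ imply those for $B_\varepsilon$, and $\bigcap_\varepsilon\mathcal G(B_\varepsilon)=\mathcal G(B)$. So (3) describes the cone $\mathbb R_+\mathcal G(B)$. Finally, the lifted hull of a union is the sum of the corresponding cones, intersected with $\{X_{00}=1\}$. □

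### 2.3 Consequences of a perturbation argument

We first record that sums of squares survive limits.

**Lemma 2.1** *Let $v_\nu\to v$ pointwise on a set $O$, where $v:O\to\mathbb R^r$ has linearly independent components. If $G_\nu\succeq O$ and $v_\nu^\top G_\nu v_\nu\to f$ pointwise, then $f=v^\top Gv$ for some psd matrix $G$. It suffices that at each point, $v_\nu$ is defined for all large $\nu$.*

**Proof.** Choose points $x_1,\dots,x_r$ such that the vectors $v(x_i)$ form a basis. The matrices $\sum_iv_\nu(x_i)v_\nu(x_i)^\top$ have a positive-definite limit, and their inner products with $G_\nu$ converge. Hence $G_\nu$ is bounded, and any accumulation point serves as $G$. □

In particular, the sums of squares of functions from a finite-dimensional space form a closed cone.

Now suppose that a compact semialgebraic set $F$ has an exact copositive relaxation $\pi(\mathcal A\cap\mathcal C)$. By Carathéodory's theorem and semialgebraic selection, there are finitely many semialgebraic maps $a_i:F\to\mathbb R^N_+$ such that

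$$Y(x):=\sum_ia_i(x)a_i(x)^\top\in\mathcal A\quad\text{and}\quad\pi(Y(x))=\Phi(x).\tag{4}$$

**Lemma 2.2** *Let $U\subseteq F$ be such that each entry of each $a_i$ is either positive on $U$ or zero on $U$. Let $V$ be the space of functions on $U$ spanned by these entries and the constant $1$. If a quadratic function $f$ is nonnegative on $F$ and has a zero in $U$, then $f|_U$ is a sum of squares of elements of $V$.*

**Proof.** By (4), $f|_U$ lies in the span of the products of two elements of $V$. Let $\Lambda$ be a linear functional on this span which is nonnegative on squares. By closedness and separation, it suffices to show $\Lambda(f)\ge0$.

Let $x_0\in U$ be a zero of $f$. Applying $\Lambda$ entrywise, we obtain a psd matrix $\Lambda(a_ia_i^\top)=\sum_{j=1}^Np_jp_j^\top$. All $p_j$ vanish outside the support of $a:=a_i(x_0)$. So for small $\varepsilon>0$ the vectors $a\pm\sqrt{N\varepsilon}\,p_j$ are nonnegative, and

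$$aa^\top+\varepsilon\Lambda(a_ia_i^\top)=\frac1{2N}\sum_{j,\pm}\big(a\pm\sqrt{N\varepsilon}\,p_j\big)\big(a\pm\sqrt{N\varepsilon}\,p_j\big)^\top\in\mathcal C .$$

Summing over $i$ gives

$$Y_\varepsilon:=\frac{Y(x_0)+\varepsilon\Lambda(Y)}{1+\varepsilon\Lambda(1)}\in\mathcal C .$$

The equations of $\mathcal A$ hold for $Y(x)$ identically on $U$, so they also hold for $Y_\varepsilon$. Exactness now yields $\pi(Y_\varepsilon)\in\mathcal G(F)$, and therefore

$$0\le\langle M(f),\pi(Y_\varepsilon)\rangle=\frac{\varepsilon\Lambda(f)}{1+\varepsilon\Lambda(1)}.\qquad\square$$

## 3 A local obstruction to exactness

### 3.1 Corners and ridges on a quadric

**Theorem 3.1** *Let $F\subset\mathbb R^n$ be compact and semialgebraic. Let $q$ be a quadratic function with Hessian $2Q$ such that $q\le0$ on $F$, and put $\Sigma=F\cap\{q=0\}$. Suppose that near a point $\bar x\in\Sigma$,*

$$\Sigma=\{x:q(x)=0,\ g_j(x)\ge0,\ j\in[1:k]\},$$

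*where all $g_j$ vanish at $\bar x$ and the gradients of $q,g_1,\dots,g_k$ at $\bar x$ are linearly independent. Let $T$ be the orthogonal complement of these gradients. Assume one of the following:*

**(C)** *$k=2$, both $g_j$ are affine, and $h^\top Qh\ne0$ for some $h\in T$;*

**(R)** *$k=1$, $g_1$ is quadratic with Hessian $2G$, and $T$ contains a plane on which the form $Q$ is definite and the form $G$ is not a multiple of $Q$.*

*Then $F$ has no exact copositive relaxation.*

The proof occupies the rest of this section. It rests on the following phenomenon. For small $\varepsilon>0$, the inequalities

$$b_\varepsilon(\theta):=\theta^2+\theta-\varepsilon\ge0,\qquad c(\theta):=1-\theta^2\ge0\tag{5}$$

define a subinterval of $(0,1]$. At $\varepsilon=0$, the isolated solution $\theta=-1$ appears. An exact relaxation would provide nonnegativity certificates on (5) whose complexity does not depend on $\varepsilon$. Their limit would then certify nonnegativity at $-1$ as well.

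### 3.2 An auxiliary result in one variable

**Lemma 3.1** *Let $D$ be a positive integer and $I=(\frac12,1)$. The functions*

$$\theta^j\,b_0(\theta)^{\alpha/D}c(\theta)^{\beta/D},\qquad j\ge0,\quad\alpha,\beta\in[0:D-1],$$

*are linearly independent on $I$. If a polynomial $f$ agrees on $I$ with a sum of squares of real linear combinations of them, then $f(-1)\ge0$.*

**Proof.** Suppose $\sum_{\alpha,\beta}p_{\alpha\beta}\,b_0^{\alpha/D}c^{\beta/D}=0$ on $I$, with polynomials $p_{\alpha\beta}$. Analytic continuation around $\theta=0$ multiplies $b_0^{1/D}$ by a primitive $D$-th root of unity and fixes $c^{1/D}$. Continuation around $\theta=1$ does the reverse. Discrete Fourier inversion of the resulting $D^2$ identities gives $p_{\alpha\beta}=0$ for all $\alpha,\beta$.

Consequently the ring $\mathbb R[\theta,u,v]/(u^D-b_0,\ v^D-c)$ embeds into the functions on $I$, and the sum-of-squares identity holds in this ring. Since $b_0(-1)=c(-1)=0$, we may evaluate it at the real point $(\theta,u,v)=(-1,0,0)$. □

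### 3.3 Magnifying an exact relaxation

Assume the hypotheses of Theorem 3.1, and suppose that an exact copositive relaxation exists.

Consider the four-dimensional affine space through $\bar x$ spanned by the $k+1$ gradients together with the vector in (C) or the plane in (R). Apply (2), with $p$ equal to $-q$ plus the squared distance from this space. This reduces matters to

$$n=4,\qquad F=\Sigma,\qquad d:=\dim T=3-k .$$

Changing the sign of $q$ if necessary, we may assume that $Q$ is positive definite on $T$.

Let $t\in\mathbb R^d$ be the coordinates of the orthogonal projection of $x-\bar x$ onto $T$, and let $z_j=g_j(x)$. Near $\bar x$, these give an analytic semialgebraic chart $x=\chi(t,z)$ of the quadric $\{q=0\}$, in which $\Sigma=\{z\ge0\}$. We regard the entries of the maps $a_i$ in (4) as functions of $(t,z)$. The next lemma is a variant of the Abhyankar–Jung theorem [16].

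**Lemma 3.2** *There are an integer $e\ge0$, an even integer $D>0$, and points $t_0$ arbitrarily close to $0$ with the following property. Put $\zeta_1=z_1$ and, if $k=2$, $\zeta_2=z_2/z_1^e$. For some $\rho>0$, on*

$$U=\{\chi(t,z):\ \|t-t_0\|<\rho,\ 0<\zeta_j<\rho\text{ for all }j\},$$

*each entry of each $a_i$ has constant sign and is a convergent power series in $t-t_0$ and the $\zeta_j^{1/D}$, divided by a monomial in $\zeta$.*

**Proof.** Each entry $v$ satisfies an equation $P_v(t,z,v)=0$ with $P_v$ squarefree. Choose a polynomial $\Delta(t,z)\ne0$ which is divisible by the leading coefficients and discriminants of all $P_v$. We also require that all entries be continuous with locally constant sign where $z>0$ and $\Delta\ne0$.

For large $e$ we have $\Delta=\zeta^\gamma\Delta_1(t,\zeta)$ with a monomial $\zeta^\gamma$ and a polynomial $\Delta_1$ such that $\Delta_1(t,0)\not\equiv0$. For $k=2$, this monomial arises from the lowest power of $z_2$ in $\Delta$, and the lowest power of $z_1$ accompanying it. Choose $t_0$ with $\Delta_1(t_0,0)\ne0$.

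Over a small complex polydisc around $(t_0,0)$, with the hyperplanes $\zeta_j=0$ removed, the roots of each $P_v$ form a finite unramified covering. The base has fundamental group $\mathbb Z^k$. Hence for a suitable even $D$, the substitution $\zeta_j=u_j^D$ makes all roots single-valued and holomorphic. The product of a root with the leading coefficient is bounded, and so is its product with $\zeta^\gamma$. By Riemann's extension theorem, the latter product is holomorphic in $(t,u)$ on a full polydisc. Since $U$ is connected, each entry has constant sign on $U$ and coincides there with one root. □

Let $V$ be the space of Lemma 2.2 for this set $U$. Put $\mathcal O=\mathbb R^d\times(0,\infty)^k$. For $(\tau,s)\in\overline{\mathcal O}$ and small $\sigma>0$ define

$$x_\sigma(\tau,s)=\chi\big(t_0+\sigma\tau,\ \sigma^2s_1,\ \sigma^{2e+2}s_2\big)\in\Sigma .$$

Here and below, the last component is omitted if $k=1$. Every compact subset of $\mathcal O$ is mapped into $U$ for small $\sigma$.

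Give $t-t_0$ weight one and each $\zeta_j$ weight two. If $\omega$ is the lowest weight occurring in the series of $v\in V\setminus\{0\}$, then $\sigma^{-\omega}v\circ x_\sigma$ converges on $\mathcal O$ to a nonzero polynomial in $\tau$ and the $s_j^{\pm1/D}$. We call it the *initial form* of $v$. Fix a basis of $V$ adapted to the filtration by lowest weight. Its initial forms are then linearly independent.

Next we magnify the ambient space. Put $x_0=\chi(t_0,0)$ and $h=x-x_0$, and define

$$\hat t=t-t_0,\qquad\hat y=-\nabla q(x_0)^\top h,\qquad\hat w_j=\nabla g_j(x_0)^\top h .$$

For $t_0$ close to $0$, these are affine coordinates on $\mathbb R^4$. Let $A(\hat t)$ and $H(\hat t)$ be the restrictions of the forms $Q$ and $G$ to $\{\hat y=0,\ \hat w=0\}$, where $G$ and $H$ are zero in case (C). By continuity we may choose $t_0$ such that $A$ is positive definite and, in case (R), $H$ is not a multiple of $A$.

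On $\Sigma$ we have $\hat y=h^\top Qh$ and $\hat w_j=z_j-h^\top Gh$. Therefore the affine maps

$$\eta_\sigma(x)=\big(\hat t/\sigma,\ \hat y/\sigma^2,\ \hat w_1/\sigma^2,\ \hat w_2/\sigma^{2e+2}\big)$$

satisfy, uniformly on compact subsets of $\overline{\mathcal O}$,

$$\eta_\sigma(x_\sigma(\tau,s))\to\eta(\tau,s):=\big(\tau,\ A(\tau),\ s-H(\tau)\big)\quad\text{as }\sigma\to0 .\tag{6}$$

The equation $\hat y=h^\top Qh$ also gives $\|\hat t\|^2\le K(|\hat y|+\hat y^2+\|\hat w\|^2)$ on all of $\Sigma$, for some constant $K$. Hence for $\sigma\le1$,

$$\|\tau\|^2\le K\big(|y|+\sigma^2y^2+\sigma^2\|w\|^2\big)\quad\text{for all }(\tau,y,w)\in\eta_\sigma(\Sigma).\tag{7}$$

Call a quadratic function $p(\tau,y,w)$ *admissible* if its quadratic part is positive definite on $\{\tau=0\}$. Such a function satisfies $p\ge c_1(y^2+\|w\|^2)-c_2(1+\|\tau\|^2)$ with $c_1>0$. By (7), its sublevel sets on $\eta_\sigma(\Sigma)$ are bounded, uniformly for small $\sigma$. The sublevel sets of $p\circ\eta$ on $\overline{\mathcal O}$ are bounded as well.

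**Proposition 3.1** *There is an integer $R$ with the following property. Let $p$ be admissible, and suppose that $p\circ\eta$ attains its minimum $\mu$ over $\overline{\mathcal O}$ only at points of $\mathcal O$. Then $p\circ\eta-\mu$ is a sum of squares of polynomials of degree at most $R$ in $\tau$ and the $s_j^{1/D}$.*

**Proof.** Let $x^\sigma$ minimize $p\circ\eta_\sigma$ over $\Sigma$, with value $\mu_\sigma$. By (6), $\limsup\mu_\sigma\le\mu$. So $\eta_\sigma(x^\sigma)$ is bounded, and $x^\sigma-x_0=O(\sigma)$. It follows that $x^\sigma=x_\sigma(\tau_\sigma,s_\sigma)$ with bounded $(\tau_\sigma,s_\sigma)\in\overline{\mathcal O}$. By (6) again, $\mu_\sigma\to\mu$, and all accumulation points of $(\tau_\sigma,s_\sigma)$ minimize $p\circ\eta$. These minimizers form a compact subset of $\mathcal O$, so $x^\sigma\in U$ for small $\sigma$.

Thus the quadratic function $p\circ\eta_\sigma-\mu_\sigma$ is nonnegative on $\Sigma$ and has a zero in $U$. By Lemma 2.2, it is a sum of squares from $V$ on $U$. Compose with $x_\sigma$ and apply Lemma 2.1 to the rescaled basis of $V$. This shows that on $\mathcal O$, the function $p\circ\eta-\mu$ is a sum of squares of linear combinations of the initial forms.

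No negative power of $s_j$ occurs in these combinations. Indeed, if $-\delta<0$ were the lowest exponent occurring, then the coefficient of $s_j^{-2\delta}$ in the polynomial $p\circ\eta-\mu$ would be a nonzero sum of squares. Finally, the initial forms do not depend on $p$, which gives the bound $R$. □

### 3.4 Proof of Theorem 3.1

Fix $\varepsilon\in(0,\frac12)$. The solution set of (5) is an interval $[\theta_\varepsilon,1]$ with $0<\theta_\varepsilon<\frac12$. In each case we define a polynomial $f$, an objective $p_0$ and a penalty $r\ge0$. We may change $\tau$ linearly, as this does not affect Proposition 3.1.

*Case (C).* Normalize $A(\tau)=\tau^2$. Let

$$f(\theta)=(2\theta-1)^2(2\theta+1)(\theta+2),\qquad r=(w_1-y-\tau+\varepsilon)^2+(w_2+y-1)^2 .$$

Choose a quadratic function $p_0(\tau,y)$ with $p_0(\theta,\theta^2)=f(\theta)$. Its coefficient of $y^2$ is $8$. The zero set of $r\circ\eta$ in $\overline{\mathcal O}$ is

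$$\Gamma=\{(\theta,b_\varepsilon(\theta),c(\theta)):\theta_\varepsilon\le\theta\le1\}.$$

On $\Gamma$, the function $p_0\circ\eta=f(\theta)$ is nonnegative and vanishes only at $\theta=\frac12$.

*Case (R).* Normalize $A(\tau)=\tau_1^2+\tau_2^2$ and $H(\tau)=\lambda_1\tau_1^2+\lambda_2\tau_2^2$, with $\lambda:=\lambda_1-\lambda_2>0$. Let

$$f(\theta)=(1-\theta)(2\theta+1),\qquad p_0=f(\tau_1),\qquad r=(y-1)^2+\big(w_1+\lambda_2y-\lambda(\tau_1-\varepsilon)\big)^2 .$$

The zero set of $r\circ\eta$ in $\overline{\mathcal O}$ is

$$\Gamma=\big\{\big(\theta,\pm\sqrt{c(\theta)},\lambda b_\varepsilon(\theta)\big):\theta_\varepsilon\le\theta\le1\big\}.$$

On $\Gamma$, the function $p_0\circ\eta=f(\theta)$ is nonnegative and vanishes only at $\theta=1$.

In both cases the unique zero lies in $\mathcal O$, we have $f(-1)<0$, and $p_\kappa=p_0+\kappa r$ is admissible for $\kappa\ge1$. Let $\mu_\kappa\le0$ be the minimum of $p_\kappa\circ\eta$ over $\overline{\mathcal O}$. All minimizers lie in the compact set $\{p_1\circ\eta\le0\}$. As $\kappa\to\infty$, they can accumulate only at points of $\Gamma$ where $p_0\circ\eta\le0$, that is, at the unique zero. Hence $\mu_\kappa\to0$, and Proposition 3.1 applies for large $\kappa$. Choose such a $\kappa=\kappa(\varepsilon)$ with $|\mu_\kappa|\le\varepsilon$.

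Restrict the resulting identity to the arc $\theta\in I$ of $\Gamma$, taking the positive square root in case (R). Since $D$ is even, $f-\mu_\kappa$ is a sum of squares of linear combinations of

$$\theta^j\,b_\varepsilon(\theta)^{\alpha/D}c(\theta)^{\beta/D},\qquad j\in[0:J],\quad\alpha,\beta\in[0:D-1],$$

where $J$ and $D$ do not depend on $\varepsilon$. As $\varepsilon\to0$, these functions converge on $I$, and their limits are linearly independent by Lemma 3.1. By Lemma 2.1, $f$ is a sum of squares of linear combinations of the limits. Lemma 3.1 now gives $f(-1)\ge0$, a contradiction. □

## 4 Ellipsoids and halfspaces: a characterization of exactness

### 4.1 The main result

Consider

$$F=\{x\in\mathbb R^n:q_i(x)\le0,\ i\in[1:m]\},\tag{8}$$

where each $q_i$ is either a nonconstant affine function or a quadratic function with positive-definite Hessian $2Q_i$. We call constraints of the second kind *ellipsoidal*, and impose the following condition.

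**(T)** If two ellipsoidal constraints are active at a point of $F$, then their gradients at this point are linearly independent.

Condition (T) places no restriction on the linear constraints, and it is void for a single ellipsoid. If $F$ has interior points, it also holds for any family of balls none of which contains another.

**Theorem 4.1** *Let $n\ge4$, and let $F$ in (8) be compact with nonempty interior and satisfy (T). Then the following are equivalent:*

(a) *$F$ has an exact copositive relaxation;*

(b) *$F$ is a polytope or a finite union of truncated ellipsoids.*

*If $F$ is not a polytope, then both are equivalent to:*

(c) *$F$ has an exact semidefinite relaxation.*

Section 2 gives (b)⇒(a) and (c)⇒(a), and also (b)⇒(c) if $F$ is not a polytope. It remains to prove (a)⇒(b). So we assume (a), and delete repeated constraints.

### 4.2 The curved parts of the boundary

Fix an ellipsoidal constraint $i$, with ellipsoid $E$ and boundary $S$. We may take $E$ to be the unit ball. In this subsection we ignore those linear constraints which hold on all of $E$. By (T), every remaining constraint $j\ne i$ is then transversal to $S$ wherever it is active on $\Sigma=F\cap S$.

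A *patch* is a connected component of $\{x\in S:q_j(x)<0\text{ for all }j\ne i\}$. Boundaries of subsets of $S$ are taken relative to $S$. For an affine function $\ell$ we write $S_\ell=S\cap\{\ell=0\}$.

**Lemma 4.1** *For every patch $C$ there is a finite set $L_0$ of affine functions, positive on $C$, such that*

$$B=\{x\in E:\ell(x)\ge0\text{ for all }\ell\in L_0\}$$

*is a truncated ellipsoid contained in $F$. The rims $S_\ell$, $\ell\in L_0$, are $(n-2)$-dimensional spheres contained in $B$. They meet no patch of $S$, and they cover $\partial C$ up to a set of dimension at most $n-3$.*

**Proof.** *Step 1: the boundary of $C$ is essentially planar.* Call $j\ne i$ essential if $\partial C\cap\{q_j=0\}$ has dimension $n-2$. In this case $\partial C$ contains a connected open piece $W$ of the manifold $S\cap\{q_j=0\}$. By analyticity, we can shrink $W$ such that every other constraint vanishes either identically or nowhere on $W$. Those which vanish identically are transversal to $S$ and negative on $C$, so they locally define the same side of $W$ as $q_j$. Thus $\Sigma=S\cap\{q_j\le0\}$ near each point of $W$.

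Suppose that $j$ is ellipsoidal. By case (R) of Theorem 3.1, the form $Q_j$ is a multiple of the Euclidean form on every tangent space of $W$. So $W$ is totally umbilical, and the classical argument shows that it lies in a hyperplane. Indeed, the unit normal $\nu$ of $W$ within $S$ satisfies $\partial_a\nu=\lambda\,\partial_ax$ in local coordinates, for a scalar function $\lambda$. Since $\dim W\ge2$, equality of mixed derivatives forces $\lambda$ to be constant. Then $u=\nu-\lambda x$ is a constant nonzero vector, and $u^\top x=-\lambda$ on $W$.

Let $\{\ell=0\}$ be this hyperplane. As $q_j$ vanishes on an open piece of the sphere $S_\ell$, its restriction to the hyperplane is a multiple of that of $q_i$. Hence

$$q_j=\beta q_i-\ell\ell'\tag{9}$$

with $\beta\in\mathbb R$ and $\ell'$ affine. For a linear essential constraint, (9) holds with $\beta=0$ and $\ell'=1$. Since $C$ is connected, we may take both factors positive on $C$. By transversality they have no common zero on $\Sigma$.

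Let $L$ be the set of all these factors, with positive multiples identified, and put

$$\Omega=\{x\in S:\ell(x)>0\text{ for all }\ell\in L\}.$$

At each point of $\overline C$, at least one factor in (9) is positive. Therefore

$$\Sigma\subseteq\{x\in S:\ell(x)\ge0\text{ for all }\ell\in L\}\quad\text{near each point of }\overline C .\tag{10}$$

No essential constraint is active on $\Omega$, so $\partial C\cap\Omega$ has dimension at most $n-3$. This set does not disconnect the component $C'$ of $\Omega$ which contains $C$. Hence $\overline{C'}=\overline C\subseteq\Sigma$.

*Step 2: rims are complete.* Let $L_0$ consist of those $\ell\in L$ for which $S_\ell\cap\partial C'$ has dimension $n-2$. The corresponding rims cover $\partial C$ up to a set of dimension at most $n-3$, and by (9) they meet no patch of $S$.

Fix $\ell\in L_0$. The zero set on $S_\ell$ of any other member of $L$ is empty, a point, or an $(n-3)$-dimensional sphere. Let $Z_\ell$ be the union of these single points and of the intersections of any two distinct such spheres. Since $n\ge4$, the set $Z_\ell$ has codimension at least two in $S_\ell$. So $S_\ell\setminus Z_\ell$ is connected and dense in $S_\ell$.

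Let $x\in(S_\ell\setminus Z_\ell)\cap\partial C'$, and suppose that another member of $L$ vanishes at $x$. Then all members of $L$ vanishing at $x$ vanish on one common $(n-3)$-dimensional sphere, and hence on its affine hull. This hull has codimension two and is transversal to $S$. The corresponding inequalities thus define a pointed planar cone with interior points, and two of them, say $g_1,g_2\ge0$, imply the others.

Near $x$, the set $\Omega=S\cap\{g_1>0,\ g_2>0\}$ is connected and so belongs to $C'$. With (10) we get $\Sigma=S\cap\{g_1\ge0,\ g_2\ge0\}$ near $x$. This contradicts case (C) of Theorem 3.1.

Hence only $\ell$ vanishes at $x$, and $C'=S\cap\{\ell>0\}$ near $x$. It follows that $\partial C'$ meets $S_\ell\setminus Z_\ell$ in a nonempty set which is both open and closed. We conclude $S_\ell\subseteq\partial C'\subseteq B$.

*Step 3: the set $B$.* Let $\ell,\ell'\in L_0$ be distinct. The connected spherical cap $S\cap\{\ell<0\}$ misses $S_{\ell'}$, so it is either contained in $S\cap\{\ell'<0\}$ or disjoint from it. By symmetry, overlapping caps would be equal, which is impossible. The solid caps are disjoint too, because a common point could be moved to $S$ along a line on which $\ell$ and $\ell'$ are constant. So $B$ is a truncated ellipsoid.

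Consider the closed set $\overline C\cup\bigcup_{\ell\in L_0}(S\cap\{\ell\le0\})$. It has interior points. Its boundary lies in $\partial C'$ and, by Step 2, misses every $S_\ell\setminus Z_\ell$ with $\ell\in L_0$. So this boundary has dimension at most $n-3$, and the set is all of $S$. Therefore $B\cap S\subseteq\overline C\subseteq F$.

At a point of $B$ interior to $E$, at most one $\ell\in L_0$ vanishes, since the caps are disjoint and $B$ has interior points. Thus all extreme points of $B$ lie on $S$, and convexity of $F$ gives $B\subseteq F$. □

### 4.3 Proof of Theorem 4.1

Any two of the hypersurfaces $\{q_i=0\}$ meet in dimension at most $n-2$. So the points with exactly one active constraint are dense in the boundary $\partial F$. Each of them lies on a patch or on the hyperplane of a linear constraint. If there is no patch at all, then $\partial F$ lies in the boundary of the polyhedron given by the linear constraints, and $F$ equals this polyhedron.

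Otherwise, let $F'\subseteq F$ be the union of the finitely many sets $B$ from Lemma 4.1, taken over all patches of all ellipsoids. It is closed and has interior points. We show that $F'\cap\operatorname{int}F$ is open. Since $\operatorname{int}F$ is connected, this gives $F'=F$.

Let $x\in B\cap\operatorname{int}F$ with $x\notin\operatorname{int}B$. Then $x$ lies in the relative interior of a disc $E\cap\{\ell=0\}$ with $\ell\in L_0$, and $B=\{\ell\ge0\}$ near $x$. Radial projection from $x$ shows that every point of the rim $S_\ell\subseteq\partial F$ is a limit of points of $\partial F\cap\{\ell<0\}$. We may take these points to have only one active constraint.

The hyperplanes of the linear constraints miss $x$, so they meet $S_\ell$ in dimension at most $n-3$. Hence there is a patch $\tilde C$, of some ellipsoid $\tilde E$, which contains points with $\ell<0$ and whose closure meets $S_\ell$ in dimension $n-2$. The rim $S_\ell$ misses $\tilde C$ itself. This follows from Lemma 4.1 if $\tilde E=E$, and otherwise from the fact that the constraint of $E$ is active on $S_\ell$.

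By Lemma 4.1, $S_\ell$ therefore shares an $(n-2)$-dimensional set with a rim of $\tilde C$, say the one defined by $\tilde\ell$. So the two hyperplanes coincide, and so do the two rims and their discs. As $\tilde\ell>0$ on $\tilde C$, the function $\tilde\ell$ is a negative multiple of $\ell$. The truncated ellipsoid $\tilde B$ of $\tilde C$ thus equals $\{\ell\le0\}$ near $x$, and $x$ is interior to $B\cup\tilde B$. □

## 5 Implications for particular problems and for hierarchies

### 5.1 Extended trust-region problems

**Corollary 5.1** *Let $n\ge4$, and let $F$ be the intersection of the unit ball with a polyhedron. Suppose that $F$ has interior points and is not a polytope. Then $F$ has an exact copositive relaxation if and only if it is a truncated ellipsoid. In this case (3) with $X_{00}=1$ is already exact.*

**Proof.** Condition (T) is void. If an exact relaxation exists, then there is a patch, and the functions in $L_0$ are among the given linear constraints. So $F\subseteq B\subseteq F$. Exactness of (3) for the constraints in $L_0$, and the converse implication, follow from Proposition 2.1 and its proof. Adding valid constraints preserves exactness. □

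So for such sets, whenever the relaxation (3) has a gap for some objective, every copositive relaxation has a gap for some objective.

**Examples.** Let $n\ge4$. By Theorem 3.1, none of the following sets has an exact copositive relaxation.

1. A ball cut by two distinct hyperplanes which meet in its interior, such as (1). This is case (C).
2. The intersection of three balls whose spheres have a common point with linearly independent normals. On the first sphere the other two constraints are affine, so this is case (C) as well. Hence the exactness results for two balls in [8, 14] have no extension to three.
3. The intersection of two ellipsoids whose boundaries meet transversally at some point, unless $q_2-\beta q_1$ is a product of two affine functions for some $\beta$. This follows from case (R) and the derivation of (9).

In these examples exactness fails even if only concave objectives are considered. Suppose that $\mathcal R$ is tight for all concave objectives, and let $q$ be an ellipsoidal constraint. For $X\in\mathcal R$ with $\langle M(q),X\rangle=0$, any quadratic $f$ and large $\lambda$, we get $\langle M(f),X\rangle\ge\min_F(f-\lambda q)$. The right-hand side tends to $\min_\Sigma f$ as $\lambda\to\infty$. So this slice of $\mathcal R$ is an exact relaxation of $\Sigma$, which Theorem 3.1 excludes.

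### 5.2 Generalized completely positive cones

For a closed convex cone $K$, let $\mathcal C(K)=\operatorname{conv}\{zz^\top:z\in K\}$.

**Corollary 5.2** *If $K$ has a linear section isomorphic to $\mathbb L^3\times\mathbb R^2_+$, then $\mathcal C(K)$ is not a linear image of an affine slice of any completely positive or psd cone.*

**Proof.** Restricting the range of the matrices to the span of the section, and normalizing, we would obtain an exact copositive relaxation of

$$\{(x,z)\in\mathbb R^2\times\mathbb R^2_+:\|x\|\le1-z_1-z_2\}.$$

But case (C) applies with $q=\|x\|^2-(1-z_1-z_2)^2$, at $\bar x=(1,0,0,0)$ and with $h=(0,1,0,0)$. □

Thus the second-order cone factors used in generalized reformulations such as [11] cannot in general be eliminated by enlarging the standard cone. The symmetric cone $\mathbb L^3\times\mathbb R^2_+$ has rank four, so it is not covered by [15].

### 5.3 Hierarchies and global optimality conditions

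Let $F$ satisfy the hypotheses of Theorem 3.1. Then no fixed level of a hierarchy of semidefinite relaxations is tight for all objectives. This includes moment hierarchies and the hierarchies proposed in [5].

By Subsection 2.1, replacing the approximating cones with the copositive cone itself does not help: every formulation of $F$ has an objective with a positive Semi-Lagrangian gap. The second-order condition of [5, Corollary 5.1] implies that this gap vanishes. Hence no objective-independent reformulation of $F$ makes that sufficient condition for global optimality necessary.

## 6 Conclusion and outlook

For full-dimensional compact intersections of ellipsoids and halfspaces in dimension $n\ge4$ which satisfy (T), we have determined when an exact copositive relaxation exists. On polytopes, copositive relaxation is strictly more powerful than semidefinite relaxation, since by [4] the four-dimensional simplex has no exact semidefinite relaxation. On all other sets of this class, exact relaxations of both kinds exist or neither does.

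These results concern tightness for all objectives at once. They do not limit the quality of copositive bounds on individual instances. The following problems remain:

- to classify the sets in dimension three, and those with tangent ellipsoids;
- to extend Theorem 4.1 to singular or indefinite Hessians, for which Theorem 3.1 gives necessary conditions;
- to determine how the smallest worst-case gap on (1) decreases with the size of the relaxation.
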